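\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\bm X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Random Uniform-Depth Context-Free Languages\\ Become Globally Ambiguous at a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does the local ambiguity of a grammar erase the meaning of a sentence? The varying-tree Random Hierarchy Model makes this question precise: a root label generates a sentence through $L$ layers of random rules over $v$ symbols, and a fraction $f$ of all pairs and triples is grammatical. Simulations show a crossover in $f$, which has been placed at $1/2$ and near $3/8$. We prove that it is a discontinuous phase transition at a single density $f_c$. \emph{(i)} Below $f_c$, the entropy of the label given the sentence stays bounded and converges as $v\to\infty$, uniformly over all depths $L\le\exp(v^{1/4})$. \emph{(ii)} Above $f_c$, it grows linearly with sentence length until it saturates, and from depth $4\ln\ln v$ onward the sentence carries vanishing information about the label. \emph{(iii)} For equally likely binary and ternary rules, $0.09\le f_c<1/3$, below both earlier estimates. The main step shows that the unambiguous phase survives in sentences so long that every rule is reused astronomically often.
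\end{abstract}

\section{Introduction}

Languages are full of substrings that can be grouped in several ways, yet long sentences usually remain intelligible. A wrong grouping tends to die out because it does not fit into any larger phrase. On the other hand, a longer sentence offers more places to go wrong, and competing readings of different phrases multiply. Which effect prevails decides whether a language can be parsed at all, by any network and with any amount of training.

The Random Hierarchy Model (RHM) \cite{cagnetta} has become a standard setting for theories of how deep networks learn compositional data \cite{ren,korchinski}. Its tree is fixed, so it has no ambiguity. Parley, Cagnetta and Wyart \cite{pcw} let the tree vary by mixing binary and ternary rules, and used the fraction $f$ of grammatical tuples to tune ambiguity. They measured a crossover in the entropy of the root label, and computed its large-vocabulary limit at depth two. They also gave a mean-field estimate $f_c=1/2$, noting that it ignores the true tree and is not a theory of this entropy. A later study places the end of the unambiguous regime roughly at $3/8$ \cite{parley}.

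The learning theory of \cite{pcw} sends $v\to\infty$ at fixed depth, and in that limit the crossover disappears. The regime of interest for language is the opposite one, where a limited stock of rules builds very long sentences. Whether a threshold exists there has remained open.

\subsection{Our contribution}

(i) We prove an all-or-nothing transition. For every depth between $4\ln\ln v$ and $\exp(v^{1/4})$, the optimal classifier has accuracy bounded away from zero if $f<f_c$, and vanishing accuracy if $f>f_c$. The same $f_c$ governs the whole range.

(ii) We identify the class entropy on both sides. Below $f_c$ it converges to a finite positive constant. Above $f_c$, a sentence of length $d$ leaves about $\min\{\kappa(f)d,\ln v\}$ nats of uncertainty, with $\kappa(f)>0$.

(iii) We show that $f_c$ is smaller than the inverse of the mean branching ratio, and smaller than $1/3$ for the parameters used in \cite{pcw}. In particular, at $f\ge1/2$ any positive probability of varying the branching erases the label of a deep tree, although the fixed-tree model loses nothing.

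\subsection{Previous works}

\textbf{Transitions in random grammars.} The Random Language Model changes phase as the spread of its rule weights varies \cite{degiuli,giorlandino}. In the fixed-tree RHM, the class is lost at a critical level of added noise \cite{sclocchi}. Here no noise is added, and all uncertainty comes from the hidden tree. Classical reconstruction on trees \cite{ekps} assumes that the tree is known. A limit with ever-fresh labels, like the one below, is used in \cite{lee} for a copying process on a known tree.

\textbf{Recursive models.} Our entropy recursion resembles the Derrida--Retaux model \cite{collet,dr} and parking on supercritical trees \cite{bahl,aldous}. The arguments that derive a discontinuity from such a recursion, and a tail bound from finiteness, are adapted from that literature. Those models have closed distributional equations. Parsing does not, because false phrases straddle the boundaries of true ones.

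\textbf{Methods.} We use fractional moments with coarse-graining, as in disordered pinning \cite{dglt}, together with the exponents of Gallager and Ar\i kan \cite{gallager,arikan} and Baker's shifting technique \cite{baker}. The last step of App.~\ref{app:above} is a soft-covering estimate as in \cite{hayashi}.

\section{Varying-tree Random Hierarchy Model}

\subsection{Generative Model}

Fix $p_2,p_3>0$ with $p_2+p_3=1$, and let $\mu=2p_2+3p_3$. Fix a rational $f\in(0,1)$. Limits $v\to\infty$ run over integers for which $fv$ is an integer.

\begin{definition}[Varying-tree RHM \cite{pcw}]
Each level $0,\dots,L$ has its own $v$ labels. For each level $\ell<L$ and each $s\in\{2,3\}$, every level-$\ell$ label receives $m_s=fv^{s-1}$ \emph{rules}, which are $s$-tuples of level-$(\ell+1)$ labels. No tuple is assigned twice, and assigned tuples are called \emph{grammatical}. These \emph{tables} are uniformly random and independent, and together form the grammar $\G$. The root label $Y$ is uniform. Each node above level $L$ chooses an arity $s$ with probability $p_s$, and then one of its $m_s$ rules uniformly. The sentence $\X$ is the string of labels at level $L$.
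\end{definition}

The shape $T$ of the derivation is a Galton--Watson tree, independent of $Y$ and $\G$. Its number of leaves divided by $\mu^L$ converges almost surely to a limit $W>0$. A \emph{top part} of $T$ is obtained by removing the descendants of some nodes. If $R$ is a top part with $|R|$ internal nodes, then given $\G$ and $T$ the labels of its leaves have density
\begin{equation}\label{eq:density}
f^{-|R|}\,\one\{\text{reading $R$ upward meets only grammatical tuples}\}
\end{equation}
with respect to independent uniform labels.

The \emph{class entropy} is $\bar H(v,L)=\E_\G H_\G(Y\mid\X)$. It is the least cross-entropy loss of any classifier, even one that knows $\G$. By data processing it is nondecreasing in $L$.

\subsection{Local Ambiguity}

A level-$L$ \emph{candidate} is a position in the sentence. A level-$\ell$ candidate is a list of two or three level-$(\ell+1)$ candidates with adjacent spans. A candidate thus records its entire subtree. It is \emph{valid} if its children are valid and their labels form a grammatical tuple, which then determines its own label. Nodes of $T$ are \emph{true}, and all other candidates are \emph{spurious}.

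A \emph{parse} $T'$ is a level-$0$ candidate spanning the sentence, viewed as a set of nodes. We write $t=T\setminus T'$ for its \emph{broken} nodes and $t'=T'\setminus T$ for its spurious nodes. Nodes of $T\cap T'$ are \emph{shared}. For any forest, let $w$ be the product of $p_s/f$ over its internal nodes, where $s$ is the arity. By \eqref{eq:density}, the posterior probability of a valid parse is proportional to
\[
r(T')=w(T')/w(T).
\]

The simplest rival is a \emph{swap}. A binary node whose children have arities $(2,3)$ is reread with arities $(3,2)$, or conversely. A swap at level $\ell$ has $r=1$ and $\ell+3$ spurious nodes: the two new children, the node, and its ancestors.

\subsection{The Limit Model}

\begin{definition}[Limit model]
Let $f\in(0,1]$. Draw $T$ and forget all labels. True nodes are \emph{open}, and each spurious candidate is open independently with probability $f$. A candidate is valid if all its nodes are open. Put
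\[
Z_L=\sum_{T'\text{ valid}}r(T'),\qquad h_L(f)=\E\ln Z_L .
\]
\end{definition}

Given the sentence length and the set of open candidates, the posterior of $T$ is again proportional to $w$ on valid parses. So $h_L$ is the conditional entropy of $T$. A parse at depth $L$ extends to depth $L+1$ by attaching true children to its leaves. Hence $Z_L$ increases to a limit $Z_\infty$, a sum over parses with finitely many spurious nodes.

\begin{lemma}\label{lem:fixed}
For fixed $L$ and $v\to\infty$, both $\bar H(v,L)$ and the finite-$v$ value of $\E\ln\sum_{T'\text{ valid}}r(T')$ converge to $h_L(f)$.
\end{lemma}
\begin{proof}
Give the leaves independent uniform labels and evaluate the boundedly many candidates upward. With probability $1-O(1/v)$, no two valid candidates on one level have the same label. The queried tuples are then distinct, so the answers are within $O(1/v)$ in total variation of independent coins of bias $f$. Multiplying by the bounded density \eqref{eq:density} gives the limit model. When root labels are distinct, $\PP(Y\mid\X)=1/Z_L$. All the logarithms involved are bounded.
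\end{proof}

\section{The Ambiguity Threshold}

Define $f_c=\sup\{f:\sup_Lh_L(f)<\infty\}$ and $\kappa(f)=\lim_Lh_L(f)/\mu^L$.

\begin{theorem}[Sharp threshold for global ambiguity]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] $0.09\le f_c<1/\mu$. If $p_2=p_3=1/2$, then $f_c<1/3$.
\item[(ii)] If $f<f_c$, then $h_L(f)\le\ln(1/f_c)/(\mu-1)$ for every $L$, and
\[
\lim_{v\to\infty}\ \sup_{L\le\exp(v^{1/4})}\big|\bar H(v,L)-h_L(f)\big|=0 .
\]
\item[(iii)] If $f>f_c$, then $\kappa(f)>0$. If moreover $v\to\infty$ and $\mu^L/\ln v\to\lambda\in(0,\infty]$, then
\[
\bar H(v,L)/\ln v\ \longrightarrow\ \E\min\{1,\lambda\kappa(f)W\}.
\]
For any sequence $L\ge4\ln\ln v$, the mutual information $I_\G(Y;\X)$ tends to $0$ in probability over $\G$.
\end{itemize}
\end{theorem}

\begin{corollary}[All or nothing]
Let $p_2=p_3=1/2$ and $4\ln\ln v\le L\le\exp(v^{1/4})$. The mean accuracy of the Bayes classifier exceeds $1/5$ for all large $v$ if $f<f_c$, and tends to $0$ if $f>f_c$.
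\end{corollary}
\begin{proof}
By Jensen's inequality the accuracy is at least $e^{-\bar H}$, and $0.09^{2/3}>1/5$. By Pinsker's inequality it is at most $1/v+\E\min\{1,\sqrt{I_\G/2}\}$.
\end{proof}

\subsection{Why the Transition Is Discontinuous}

Uncertainty adds up over the children of a node, whereas one grammaticality test removes at most $\ln(1/f)$ nats.

\begin{proposition}\label{prop:dichotomy}
The entropy $h_L(f)$ is continuous and nondecreasing in $f$, and
\begin{equation}\label{eq:rec}
h_{L+1}\ge\mu h_L-\ln(1/f).
\end{equation}
The limit $\kappa(f)$ exists. For $f\le f_c$, including $f=f_c$, one has $h_L(f)\le\ln(1/f)/(\mu-1)$ for all $L$. For $f>f_c$, one has $\kappa(f)>0$.
\end{proposition}
\begin{proof}
Continuity is clear. For $f<g$ and $\rho=f/g$, obtain density $f$ from density $g$ by closing each open spurious candidate with probability $1-\rho$. Since $r_f=\rho^{|t|-|t'|}r_g$, for $\theta\in[0,1]$ we have
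\begin{equation}\label{eq:thin}
\E\big[r_f^\theta\,\one\{\text{valid at }f\}\ \big|\ \text{model at }g\big]
=\rho^{\theta|t|+(1-\theta)|t'|}\,r_g^\theta\,\one\{\text{valid at }g\}.
\end{equation}
Taking $\theta=1$ and applying Jensen's inequality gives monotonicity.

The subtrees of the root's children are independent depth-$L$ models, with sums $Z^{(i)}$. Given their spans and open candidates, the tuple of true subtrees has the product posterior $\Pi$. Let $V$ be the $\Pi$-mass of the tuples that form an open root. Then $Z_{L+1}\ge V\prod_iZ^{(i)}$. The true root is always open, so the states of these roots have density $V/f$ with respect to independent coins. Thus $\E[f/V]\le1$ and $\E\ln V\ge\ln f$, which proves \eqref{eq:rec}.

Put $h^*=\ln(1/f)/(\mu-1)$. By \eqref{eq:rec}, $(h_L-h^*)/\mu^L$ is nondecreasing. It is bounded because $h_L\le H(T)=O(\mu^L)$. So either $h_L\le h^*$ for all $L$, or $\kappa>0$. The first alternative is a closed condition on $f$.
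\end{proof}

Thus $h_\infty$ is finite at $f_c$ and infinite just above it. It is positive at every $f$, since swaps at the root give $h_2>0$. Some global ambiguity therefore persists even below the threshold. App.~\ref{app:location} proves the bounds on $f_c$.

\subsection{Finite Vocabularies}

\textbf{Above the threshold.} A version of \eqref{eq:rec} holds at finite $v$ until the entropy reaches $\ln v$. A further $O(\ln\ln v)$ levels then remove the remaining information (App.~\ref{app:above}).

\textbf{Below the threshold.} This direction is harder. Lemma~\ref{lem:fixed} requires all labels to be distinct, whereas here the sentence may be doubly exponentially long in $v^{1/4}$. Rare phrases with many readings occur somewhere in it, and \eqref{eq:rec} amplifies any excess entropy. The proof has to show that every density below $f_c$ is stable against these effects, without knowing the value of $f_c$.

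We cut a rival parse into slabs of constant depth $k$. App.~\ref{app:slab} bounds a fractional moment of one slab in the limit model, for arbitrary boundary conditions. The idea is to imitate the boundary by planting rare, highly ambiguous phrases beneath the slab. At the right exponent, their rarity and their multiplicity nearly cancel. App.~\ref{app:below} then shows that a typical grammar matches the limit model on all configurations of size $n$, up to a factor $e^{\eps n}$. The exponential gain in \eqref{eq:thin}, taken with $g=f_c$, absorbs this factor.

\section{Conclusion}

The crossover observed in \cite{pcw} is the finite-size trace of a discontinuous transition. Above $f_c$, a sentence much longer than $\ln v/\kappa(f)$ no longer identifies its root. The fixed-depth learning theory of \cite{pcw} can therefore extend to deep grammars only for $f\le f_c$. Below $f_c$, a constant-factor restriction on the rules protects the label in sentences of essentially any length.

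\section*{Limitations}

We do not obtain a closed form for $f_c$, and we do not treat finite $v$ exactly at $f_c$ or depths beyond $\exp(v^{1/4})$ below it. Binary and ternary rules are given the same density. The results are asymptotic in $v$ and concern the Bayes-optimal parser. They leave open whether Boolean parsing has the same threshold, and they do not address training.

\appendix
\section{Location of the threshold}\label{app:location}

This appendix proves Theorem~\ref{thm:main}(i). By Proposition~\ref{prop:dichotomy}, if $\PP(Z_\infty=\infty)>0$ at some $f$, then $f_c<f$.

\paragraph{Lower bound.} The sets $t$ and $t'$ are the internal nodes of two finite plane trees with the same sequence of leaf levels. Write $P(t)=\prod p_s$. Then
\[
\E Z_\infty\le\sum_{(t,t')}P(t)\frac{w(t')}{w(t)}f^{|t'|}=\sum_{(t,t')}P(t')f^{|t|}.
\]
For fixed $t$, build $t'$ upward from the deepest level. At each level, every maximal run of nodes not separated by a higher leaf must be divided into pairs and triples. The total weight of the divisions of a run is a renewal probability, so it is at most $1$. Hence $\sum_{t'}P(t')\le1$.

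It follows that $\E Z_\infty\le\sum_tf^{|t|}$, which is the least positive solution of $y=1+f(y^2+y^3)$. At $f=0.09$ the right side is below $1.6$ when $y=1.6$. So the sum is finite and $f_c\ge0.09$.

\paragraph{General upper bound.} Parses made by one swap at different nodes have disjoint sets of spurious nodes. Given $T$, they are therefore valid independently. Almost surely, level $\ell$ has of order $\mu^\ell$ sites for a swap, each valid with probability $f^{\ell+3}$. At $f=1/\mu$ the Borel--Cantelli lemma gives $Z_\infty=\infty$.

\paragraph{Upper bound for $p_2=p_3=1/2$.} Let $f=1/3$. Replace a level-$j$ node $u$ by a valid spurious candidate $\hat u$ with the same span. We build parses of the top $j$ levels by following the path from the root to $u$. At the current node, one of the following moves is made, provided that it only regroups nodes of level at most $j$.
\begin{enumerate}
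\item Keep the children and descend one level.
\item If the node is ternary, the path enters an outer child, and the other two children have different arities, exchange those arities and descend one level.
\item Permute the arities of the children so that the child on the path is broken, and descend two levels.
\end{enumerate}
Different sequences of moves give different parses, all with $r=1$. Let $A_u$ be the expected number of valid ones, given $T$ and the states of the candidates that do not contain $\hat u$. Let $a_j=\E\sum_uA_u$.

Moves 1 and 2 contribute factors $\frac52f$ and $\frac12f^3$. For move 3 we count the grandchildren below broken children. A binary node contributes $\frac14\cdot5f^3$. The ternary nodes with seven and eight grandchildren contribute $\frac1{16}(20f^3+14f^4)$ and $\frac1{16}(20f^3+16f^4)$. Therefore
\[
a_j=\big(\tfrac52f+\tfrac12f^3\big)a_{j-1}+\big(\tfrac{15}4f^3+\tfrac{15}8f^4\big)a_{j-2}.
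\]
The two coefficients sum to $219/216>1$, so $a_j\to\infty$. A node admits at most two one-level moves and two two-level moves. Hence $A_u\le b_j$, where $b_j=2fb_{j-1}+2f^2b_{j-2}$, and $b_j\to0$ because $2f+2f^2=8/9$. Fix $j$ with $a_j>1$ and $b_j\le1/2$.

Repeat the construction every $j$ levels. For $u$ at level $ij$, let $B_u$ be the product of the $i$ factors $A$ along its path. The martingale $a_j^{-i}\sum_uB_u$ is bounded in $L^2$, since $\E\sum_uA_u^2<a_j^2$. So $\sum_uB_u\to\infty$ with positive probability.

Each such $u$ independently has a valid swap $\hat u$ with probability $f^3/4$. The valid candidates built over $\hat u$ form a branching process in a varying environment, with bounded offspring numbers of mean at most $1/2$. Its second moment is at most a constant times its mean $B_u$. It therefore reaches the root with probability at least $cB_u$. Different $u$ use disjoint sets of candidates containing $\hat u$, so these events are conditionally independent. Hence $Z_\infty=\infty$ with positive probability. \qed

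\section{Above the threshold}\label{app:above}

This appendix proves Theorem~\ref{thm:main}(iii).

\subsection{One level}

Fix a height $j$. Reveal the shape of $T$ down to level $L-j$ and the spans of the $m$ nodes on that level. This can only increase the information about $Y$. For a node $u$ on or above that level, let $\pi_u$ be the posterior of its label $X_u$, computed from a uniform prior and the data below $u$. By symmetry, $X_u$ is uniform and independent of the lower tables once the higher tables are averaged out.

Let $u$ lie above level $L-j$. Let $\tau$ be the tuple of its children's labels, $\Pi$ the product of their posteriors, and $V$ the $\Pi$-mass of the grammatical tuples. Then $\pi_u(z)=\Pi(\text{rules of }z)/V$.

Now average over the table of $u$. The children become independent with uniform labels. Given the data below them, $\tau$ has law $\Pi$, and the table has density $V/f$ with respect to its prior. Given also $\tau$, any other tuple has the same parent as $\tau$ with probability at most $f/v$. Taking $\zeta=f/V$, we get
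\begin{equation}\label{eq:one}
\pi_u(X_u)=\zeta\big(\Pi(\tau)/f+\zeta'/v\big),
\end{equation}
where $\zeta,\zeta'\ge0$ have conditional means at most $1$ given the data.

Under the prior, $\E\sum_z\Pi(\text{rules of }z)^2\le f\|\Pi\|_2^2+f^2/v$. The density $V/f$ cancels the denominator of $\pi_u$, so
\begin{equation}\label{eq:norm}
\E\big[\|\pi_u\|_2\mid\text{data}\big]\le f^{-1/2}\|\Pi\|_2+v^{-1/2}.
\end{equation}

\subsection{The entropy profile}

Let $\lambda<\infty$ and $\iota_u=-\ln\pi_u(X_u)$. By \eqref{eq:one},
\[
\iota_u\ge\min\Big\{\sum_{\text{children }c}\iota_c,\ \ln v\Big\}-\delta_u,
\qquad \delta_u=\ln(1+\zeta)+\ln(1/f+\zeta').
\]
Here $\delta_u\ge0$ and $\E\delta_u\le C$. There are fewer than $m$ nodes above level $L-j$. Induction gives
\[
\bar H\ge\E\min\Big\{\sum_{i=1}^m\iota_i,\ \ln v\Big\}-C\mu^{L-j},
\]
where the sum is over level $L-j$.

Two nodes on that level have equal labels with probability $O(1/v)$. Indeed, distinct parents choose the same rule with probability at most $1/m_2$, and otherwise the two labels are distinct entries of uniformly random tuples. By symmetry, the pair of labels is therefore within $O(1/v)$ of an independent uniform pair. The proof of Lemma~\ref{lem:fixed}, applied to two subtrees, shows that the bounded variables $\iota_i$ have means $h_j+o(1)$ and covariances $o(1)$. So $m^{-1}\sum\iota_i\to h_j$ in probability. Also $m/\mu^{L-j}\to W$. Letting $v\to\infty$ and then $j\to\infty$ gives the lower bound.

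For the upper bound, reveal $m$ at a cost of at most $L\ln3=o(\ln v)$. Given $m$, the shape above level $L-j$ and the $m$ spans have entropy at most $Cjm$. By Lemma~\ref{lem:fixed}, each subtree has mean entropy at most $h_j+o(1)$ given its substring. Since $T$ and $\X$ determine $Y$,
\[
\bar H\le o(\ln v)+\E\min\{\ln v,\ m(h_j+Cj+o(1))\}.
\]
The same two limits give the upper bound. The case $\lambda=\infty$ follows from monotonicity in $L$.

\subsection{Vanishing information}

Take $j=\lceil\log_2\ln v\rceil$, so that $\mu^j/\ln v\to\infty$. Let $\psi_i$ be the mean of $\|\pi_u\|_2$ at height $j+i$, for a uniform label and given the tables below $u$. The profile shows that $H(\pi_u)/\ln v\to1$ in probability at height $j$. Since $H(\pi)\le\ln2+(1-\max\pi)\ln v$, it follows that $\psi_0\to0$ in probability. By \eqref{eq:norm},
\[
\E[\psi_{i+1}\mid\text{lower tables}]\le f^{-1/2}\psi_i^2+v^{-1/2}.
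\]
Fix $\delta<1/e$ and put $y_i=\max\{\delta^{(3/2)^i},v^{-1/3}\}$. If $\psi_i\le y_i$, then $\psi_{i+1}>y_{i+1}$ has probability at most $f^{-1/2}y_i^{1/2}+v^{-1/6}$. Sum this up to $i=\lceil\log_{3/2}\ln v\rceil$, and let $v\to\infty$ and then $\delta\to0$. At this height, $\psi_i\le v^{-1/3}$ with probability tending to one.

One level higher, \eqref{eq:one} and Jensen's inequality bound the conditional mean of the mutual information by
\[
\E\ln\big(v\pi_u(X_u)\big)\le\E\ln\big(1+v\|\Pi\|_2^2/f\big)\le\sqrt{v/f}\;\psi_i^2=O(v^{-1/6}).
\]
The total height $j+i+1$ is below $4\ln\ln v$ for large $v$. Greater depths follow by data processing. \qed

\section{Fractional moments at the critical density}\label{app:slab}

We work in the limit model at infinite depth. Except in the definition of slabs, the density is $g=f_c$. To an exponent $\alpha\in(0,1]$ we always attach $\theta=1/(1+\alpha)$. Constants $c,C$ may depend on $\alpha$ but not on the slab depth $k$.

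\subsection{The tail exponent}

Let $N$ be the number of valid parses with $r\ge1$, and let $\alpha^*=\sup\{x:\E N^x<\infty\}$.

For $a,a'\ge1$, take a row of $a$ independent true trees. Let $S_{a,a'}$ be the sum of $r^\theta$ over valid forests with $a'$ roots that cover this row and have finitely many spurious nodes. As for parses, $r$ is the ratio of the weights $w$, with shared nodes cancelled.

\begin{lemma}\label{lem:moment}
We have $\alpha^*>0$. If $\alpha<\alpha^*$, then $\E S_{a,a'}^\alpha\le C^{a+a'}$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:dichotomy}, $N\le Z_\infty<\infty$ almost surely. The nodes on level $j$, of which there are at least $2^j$, carry independent copies of $N$. If one copy exceeds $g^{-2j}+1$, then $N$ dominates a binomial variable with $\lceil g^{-2j}\rceil$ trials and success probability $g^j$. This is because each spurious parse of that node has its own $j$ ancestors. Finiteness of $N$ thus forces $\PP(N>g^{-2j}+1)\le2^{-j}$ for all large $j$. Hence $\alpha^*>0$.

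Next truncate at depth $L$ and list the posterior probabilities as $\pi_1\ge\pi_2\ge\cdots$. If the true parse is the $i$-th, then $N\ge i$. Take $\alpha<x<\alpha^*$. As in \cite{arikan}, H\"older's inequality gives
\[
\E\Big[\Big(\sum r^\theta\Big)^\alpha\ \Big|\ \text{data}\Big]
=\Big(\sum_i\pi_i^\theta\Big)^{1+\alpha}
\le\Big(\sum_ii^{-x/\alpha}\Big)^{\alpha}\sum_i\pi_ii^x .
\]
Monotone convergence yields $\E S_{1,1}^\alpha\le C\,\E N^x<\infty$.

For general $a,a'$, let $j\ge2$ be least with $2^j\ge\max(a,a')$. Both $a+2^j$ and $a'+2^j$ lie in $[2^j,3^j]$, so there are depth-$j$ trees with these numbers of leaves. They have $O(a+a')$ nodes. With probability at least $c^{a+a'}$, the tree $T$ begins with the first one.

Reparse its first $a$ level-$j$ nodes into $a'$ trees, keep the other $2^j$ nodes, and place the second tree on top. This changes $r$ by a factor of at most $C^{a+a'}$. The added nodes are all open with conditional probability at least $c^{a+a'}$. So the parses obtained in this way have a total $U\le S_{1,1}$ with $U\le C^{a+a'}S_{a,a'}$, and with conditional mean at least $c^{a+a'}S_{a,a'}$. At finite depth, $U^\alpha\ge U\,(C^{a+a'}S_{a,a'})^{\alpha-1}$ then gives $\E S_{1,1}^\alpha\ge c^{a+a'}\E S_{a,a'}^\alpha$, with a new $c$. Let the depth tend to infinity.
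\end{proof}

\subsection{Slabs}

A \emph{slab} $F$ is a forest of $a$ independent true trees cut at depth $k$. Its leaves form its \emph{row}. A \emph{section} $\beta$ is a word obtained from the row by deleting some leaves and inserting copies of a new symbol, called a \emph{hole}. Let $|\beta|$ be the number of these edits. The other leaves are \emph{kept}. A \emph{run} is a nonempty maximal group of edits with no kept leaf between them.

Let $F'$ be a forest of depth $k$ with $a'$ roots whose leaves spell $\beta$. An internal node of $F'$ is \emph{true} if it is a node of $F$. It is \emph{local} if it is not true and its leaves are consecutive leaves of the row. Otherwise it is \emph{long}. At density $f$, local trees are open independently with probability $f$, and we define
\begin{equation}\label{eq:slab}
\bar S_\beta=\sum_{F'}\Big(\frac{w(F')}{w(F)}\Big)^\theta f^{\#\text{long}(F')}\,\one\{\text{all local nodes of $F'$ are open}\}.
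\end{equation}
So long nodes are averaged out, while local nodes remain random.

\begin{proposition}[Slab estimate]\label{prop:slab}
Let $\alpha_0=\min\{1,\alpha^*/2\}$. For every $\eps>0$ there are $\alpha\in[\alpha_0,1]$ and arbitrarily large $k$ such that, at density $f_c$ and for all $a,a'\ge1$,
\[
\E\sum_\beta e^{-\eps k|\beta|}\,\bar S_\beta^{\,\alpha}\le e^{\eps k(a+a')}.
\]
\end{proposition}

\begin{proof}
Call a section \emph{balanced} if each run has $x$ deletions and $x'$ holes with $2\max(x,x')\le3\min(x,x')$. We first prove
\begin{equation}\label{eq:balanced}
\E\sum_{\beta\text{ balanced}}e^{-\eps k|\beta|/10}\,\bar S_\beta^{\,\alpha}\le C^{a+a'}.
\end{equation}

\textbf{Planting.} Continue the trees below the slab. Fix an integer $M\ge1$. Call a level-$(k+1)$ node \emph{rich} if its copy of $N$ exceeds $M$, and let $q=\PP(N>M)$.

Let $\beta$ be balanced with $b$ holes. For each run, prescribe arities for its $x$ deleted leaves that sum to $2\max(x,x')$. Prescribe also a regrouping of their children into $x'$ pairs and triples, one for each hole. Both choices depend only on $(x,x')$. Let $E_\beta$ be the event that the arities are as prescribed and the first member of each new group is rich.

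On $E_\beta$, choose $M$ valid spurious parses with $r\ge1$ for each of these $b$ rich nodes. Each $F'$ and each $\bm i\in\{1,\dots,M\}^b$ then defines a term of $S_{a,a'}$. Its nodes still to be tested are the $b$ holes and the long nodes. Each of them contains one of the chosen parses, so their states are independent of the local trees and of $E_\beta$.

Let $U_\beta$ be the sum of $(w(F')/w(F))^\theta$ over the valid terms. Write $\E'$ for the average over the remaining tests. Then
\[
S_{a,a'}\ge c^{|\beta|}U_\beta,\qquad \E'U_\beta=(gM)^b\bar S_\beta .
\]

\textbf{Case $\alpha^*>1$.} Take $\alpha=1$ and $M=1$, so that $q$ is a positive constant. Different sections give different terms of $S_{a,a'}$. Therefore $\E\sum_\beta c^{|\beta|}\bar S_\beta\le\E S_{a,a'}$, and \eqref{eq:balanced} holds for large $k$ by Lemma~\ref{lem:moment}.

\textbf{Case $\alpha^*\le1$.} Take $\alpha=\alpha^*-\eta$ with $\eta$ small. By the definition of $\alpha^*$, there are arbitrarily large $M$ with
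\[
M^{-\alpha^*-\eta}\le q\le M^{-\alpha^*/2}.
\]
Put $k=\lfloor c_0\ln M\rfloor$, with $c_0>0$ depending only on $g$ and $\alpha^*$ and so small that $M\ge g^{-k-1}$ and $q\le3^{-k-1}$. Choose $\eta$ so small that $qM^\alpha\ge M^{-2\eta}\ge e^{-\eps k/20}$.

Two terms $(F',\bm i)$ and $(F'',\bm i')$ can share a remaining test only above a hole where $\bm i$ and $\bm i'$ agree. They share at most $k+1$ tests per such hole. Hence
\[
\E'U_\beta^2\le(1+g^{-k-1}/M)^b(\E'U_\beta)^2\le2^b(\E'U_\beta)^2 .
\]
H\"older's inequality then gives $\E'U_\beta^\alpha\ge2^{-b}(\E'U_\beta)^\alpha$.

Add to $E_\beta$ the requirement that no other level-$(k+1)$ node is rich. This costs a factor of at least $(1-q)^{3^{k+1}a}\ge4^{-a}$. Since $b\le|\beta|$,
\[
\E\big[\one_{E_\beta}S_{a,a'}^\alpha\mid F,\text{ local trees}\big]\ge4^{-a}c^{|\beta|}e^{-\eps k|\beta|/20}\,\bar S_\beta^{\,\alpha}.
\]
If $E_\beta$ occurs, then $\beta$ is determined by the rich nodes and the list of types $(x,x')$ of its runs. There are at most $2^m$ such lists with $|\beta|=m$. So $\sum_\beta4^{-|\beta|}\one_{E_\beta}\le2$. Summing over $\beta$ and using Lemma~\ref{lem:moment} proves \eqref{eq:balanced} for large $k$.

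\textbf{Balancing a section.} Suppose first that the row has at most $3|\beta|$ leaves. There are at most $C^m$ such sections with $|\beta|=m$, and each has $\bar S_\beta\le C^m$. Together they contribute at most $2$ for large $k$.

For any other $\beta$, fix $F'$. The \emph{height} of a kept leaf is the height of the largest node containing it that belongs to both $F$ and $F'$. To \emph{convert} a kept leaf is to delete it and put a hole in its place. As long as some run has $s$ original edits and fewer than $2s$ converted leaves, convert an adjacent kept leaf of height at most $3s$. Runs that touch are merged. Every run then has at most $2s$ converted leaves at all times.

We check that a suitable leaf exists. The run has a kept neighbour, because the row has more than $3|\beta|$ leaves. Suppose that all its kept neighbours have height above $3s$. Their ancestors of height $3s+1$ belong to both forests. These ancestors contain no original edit, and no converted leaf of this run, since such leaves have height at most $3s$. So in each forest the leaves of the run make up complete trees of height $3s+1$. In at least one forest the run is nonempty, and it then has at least $2^{3s+1}$ leaves there. But it has at most $3s$, a contradiction.

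At the end, each run has between $2s$ and $3s$ deletions, and likewise for holes. The resulting section $\beta^*$ is balanced, with $|\beta^*|=5|\beta|$.

At most $8|\beta|$ true nodes of $F'$ have become long. At most $2|\beta|$ of them have only converted leaves. Each of the others contains an end leaf of a run, and that leaf has at most $3s$ true ancestors in $F'$. Local nodes containing a converted leaf also become long, and all other nodes keep their kind.

Split \eqref{eq:slab} according to the converted set. In each part, average over the local trees that contain a converted leaf. The result is at most $g^{-8|\beta|}\bar S_{\beta^*}$. A given $\beta^*$ arises from at most $2^{|\beta^*|}$ pairs of a section and a converted set. By subadditivity and concavity of $x^\alpha$, these sections contribute at most
\[
\E\sum_{\beta^*}C^{|\beta^*|}e^{-\eps k|\beta^*|/5}\,\bar S_{\beta^*}^{\,\alpha}.
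\]
For large $k$, the proposition now follows from \eqref{eq:balanced}.
\end{proof}

\section{Below the threshold}\label{app:below}

This appendix proves Theorem~\ref{thm:main}(ii). Fix $f<f_c$ and let
\[
\eps=\alpha_0^2\ln(f_c/f)/60 .
\]
Take $\alpha$ and $k$ from Proposition~\ref{prop:slab}, with $k\ge6$ and $e^{\eps k}\ge4$. Put $\gamma=(1-\theta)\ln(f_c/f)$, so that $\alpha\gamma/6\ge5\eps$. Constants $C_k$ do not depend on $v$ or $L$.

Let $\hat S_\beta$ be the sum \eqref{eq:slab} at density $f$, with an extra factor $e^{\gamma|F\triangle F'|}$ in each term. Here $|F\triangle F'|$ counts internal nodes. Since $\theta\ge1/2$, the thinning identity \eqref{eq:thin} and Jensen's inequality show that $\hat S_\beta$ also satisfies the bound of Proposition~\ref{prop:slab}.

\subsection{Removing harmless ambiguity}

At finite $v$, a misread phrase may receive the correct label by chance. Such misreadings are numerous but do not affect the root, and we remove them first.

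On each level, the boundaries common to $T$ and $T'$ cut the sentence into \emph{blocks}. A block is either one shared node, or consists of broken and spurious nodes, with at least one of each. Call a valid parse \emph{reduced} if the shared nodes are the only blocks on which $T$ and $T'$ carry the same string of labels.

\begin{lemma}\label{lem:reduce}
$1/\PP(Y\mid\X)\le\sum_{T'\text{ reduced}}r(T')$.
\end{lemma}
\begin{proof}
For a valid $T'$, write $T=\tau\circ\varphi$ and $T'=\tau'\circ\varphi'$. Here the top parts $\tau,\tau'$ derive the same string of labels, possibly on different levels, and the forests $\varphi,\varphi'$ derive $\X$ from that string. The string $\X$ itself gives one such decomposition. Choose one that minimizes $|\tau|+|\tau'|$.

Then $U=\tau'\circ\varphi$ and $V=\tau\circ\varphi'$ are valid parses, $V$ has root label $Y$, and $r(T')=r(U)r(V)$.

Consider a block of $(T,U)$ containing an internal node of $\tau$ or $\tau'$. It is a union of spans of symbols of the common string, all on deeper levels. If its two label strings agreed, we could replace those symbols by the agreed string and obtain a smaller decomposition. So they disagree. All other blocks are nodes of $\varphi$.

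Hence $U$ is reduced, and its broken and spurious nodes are exactly the internal nodes of $\tau$ and $\tau'$. So $U$ determines $\tau$ and $\tau'$, and then $V$ determines $\varphi'$. The map $T'\mapsto(U,V)$ is thus injective. Sum over $T'$ and divide by the total of $r$ over valid parses with root label $Y$.
\end{proof}

Let $S_n$ be the sum of $r^\theta$ over reduced parses of \emph{size} $|t|+|t'|=n$.

\begin{proposition}\label{prop:decay}
Let $v$ be large and $L\le\exp(v^{1/4})$. With probability at least $1-\exp(-v^{1/4})$ over $\G$,
\[
\E[S_n^\alpha\mid\G]\le C_ke^{-\eps n}\qquad\text{for all }n\ge1.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) from Proposition~\ref{prop:decay}]
The bound on $h_L$ follows from Proposition~\ref{prop:dichotomy}. Fix $n_0$ and let $L\ge n_0$. A parse of size below $n_0$ is a parse of the level-$n_0$ string. Apply Lemmas~\ref{lem:reduce} and \ref{lem:fixed}, together with $\ln(1+x)\le x^{\theta\alpha}/(\theta\alpha)$. On the exceptional grammars use $H\le\ln v$. Uniformly in $L$, this gives
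\[
h_{n_0}-o(1)\le\bar H(v,n_0)\le\bar H(v,L)\le h_{n_0}+o(1)+C_ke^{-\eps n_0}.
\]
Lemma~\ref{lem:fixed} covers $L<n_0$. Since $h_L$ increases to a finite limit, letting $n_0\to\infty$ finishes the proof.
\end{proof}

The rest of the appendix proves Proposition~\ref{prop:decay}. Extend the grammar and the derivation by $k$ further levels, on which every parse follows $T$.

\subsection{Skeletons}

Let $T'$ be reduced of size $n$. Choose the least $\ell_0\in\{0,\dots,k-1\}$ for which the \emph{cut levels} $\ell_j=\ell_0+jk$ carry at most $n/k$ nodes of $t\cup t'$. Let $n_j$ be the number on level $\ell_j$.

When $n_j>0$, let $F_j$ be the slab below the broken nodes of level $\ell_j$, placed side by side. Let $F_j'$ be the depth-$k$ forest of $T'$ below the spurious nodes of that level. Regarding spurious leaves as holes, the leaves of $F_j'$ form a section $\sigma_{j+1}$ of $F_j$, with $|\sigma_{j+1}|=n_{j+1}$.

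One kind of coincidence needs separate treatment. Suppose that a spurious node has the label of a broken node, and both are joined to the same shared siblings. Then the next test is passed for free, and this can repeat for many levels.

Call $u\in t$ and $u'\in t'$ \emph{twins} if they have the same level and arity, and their lists of children differ in exactly one position. Twins share their first or their last child. So they are the two first nodes or the two last nodes of one block.

A node has at most one twin. If $u$ had two, it would be binary, and each twin would contain one of its children. Both children would then be shared and adjacent, so the twin containing the first would equal $u$. The same holds for $u'$.

A \emph{ghost pair} is a pair of twins with equal labels on a level $\ell_j$, $j\ge1$. Form $\beta_j$ from $\sigma_j$ by replacing the hole of each ghost pair by its true partner. We regard $F_{j-1}'$ as a forest on $\beta_j$. This defines its true, local and long nodes.

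Since $T'$ is reduced, the block of a ghost pair contains a node outside all ghost pairs. So each restored leaf is adjacent to a run of $\beta_j$. Consequently
\begin{equation}\label{eq:ghost}
|\beta_j|\le n_j,\quad\text{and each $\beta_j$ arises from at most $4^{|\beta_j|}$ sections $\sigma_j$.}
\end{equation}

\begin{lemma}\label{lem:gain}
After these replacements, $\tilde n:=\sum_j|F_j\triangle F_j'|\ge n/6-C_k$.
\end{lemma}
\begin{proof}
Call $(u,u')\in t\times t'$ \emph{absorbed} if $u'$ becomes the true node $u$. Then $u$ and $u'$ have equal labels and lie in one block, and absorption preserves order.

Corresponding children of an absorbed pair are shared, absorbed, or a ghost pair at the bottom of the slab. They are not all shared. There are at most $n/(2k)$ ghost pairs. So at most $n/(2k)$ absorbed pairs have two or more unshared pairs of children.

The other absorbed pairs are twins, and a block holds at most two of them. Such a block also contains a node that is not absorbed, since $T'$ is reduced. Hence there are at most $2\tilde n+n/(2k)$ absorbed pairs. This gives $n\le C_k+5\tilde n+n/k$, and $k\ge6$.
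\end{proof}

The \emph{skeleton} $\Sigma$ of $T'$ consists of $\ell_0$, the shape of $T'$ down to level $\ell_0$ with its shared nodes identified, and all the pairs $(\beta_j,\sigma_j)$. The skeleton and the forests $F_j'$ determine $T'$.

Given $T$ and $\Sigma$, the \emph{pattern} $\omega$ is the set of local trees, over all the slabs $F_j$, that are valid when evaluated on the true labels of their leaves. Let $Q(\omega)$ be its probability when local trees are open independently with probability $f$.

\subsection{A typical grammar imitates the limit model}

\begin{lemma}\label{lem:count}
With probability at least $1-\exp(-v^{1/4})$ over $\G$, the following holds for all $T$, $n$, $\Sigma$, $\omega$ and all parses $T'$ of size $n$:
\begin{align*}
\PP(\omega\mid\G,T)&\le C_ke^{\eps n}Q(\omega),\\
\PP(\omega,\ T'\text{ is reduced with skeleton }\Sigma\mid\G,T)&\le C_ke^{\eps n}Q(\omega)f^{\#\mathrm{long}(T')}.
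\end{align*}
The second probability is zero unless all local nodes of $T'$ lie in $\omega$.
\end{lemma}

\begin{proof}
The last claim holds because ghost pairs have equal labels. We prove the second bound. The first is the same argument with $T'$ omitted.

\textbf{The circuit.} Take the nodes of all the $F_j$, the nodes of $t'$ on levels $\ge\ell_0$, and the local trees whose children are all true or in $\omega$. Identify nodes that are the same tree. The leaves of the $F_j$ that are not broken are \emph{inputs}, and all other nodes are \emph{gates}. There are at most $C_kn$ nodes, and each has at most $D$ parents, where $D$ depends only on $k$.

Local gates outside $\omega$ are \emph{closed}, and all other gates are \emph{open}. True, local and long gates are \emph{essential}. The remaining gates belong to $t'$ and duplicate a true or local gate once ghost pairs are identified. For a subcircuit $\mathcal C$, let $p(\mathcal C)$ be the product over its essential gates of $f$ if open and $1-f$ if closed.

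Give the inputs independent uniform labels. The \emph{event} of the circuit requires that:
\begin{itemize}
\item open gates read grammatical tuples, and closed gates do not;
\item twins on levels $\ell_j$, $j\ge1$, have equal labels exactly when $\Sigma$ marks them as ghost pairs.
\end{itemize}
For the whole circuit, $p(\mathcal C)=f^{\#\text{true gates}}Q(\omega)f^{\#\mathrm{long}}$. By \eqref{eq:density}, it suffices to bound the probability of the event by $C_ke^{\eps n}p(\mathcal C)$. The levels above $\ell_0$ cost only a factor $C_k$.

\textbf{Pieces.} Let $K=\lfloor v^{1/11}\rfloor$. Select every $K$-th cut level, with an offset such that these levels carry at most $n/K$ nodes of $t\cup t'$. They divide the circuit into at most $2+n/K$ bands. Sum over the labels of those nodes, and drop the requirement that the band below produces them. At a cost of $v^{n/K}$, they become new uniform inputs of the band above.

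The \emph{extent} of a node is the smallest interval of the sentence containing all the positions beneath it. Enlarging $D$ if necessary, a position lies in at most $D$ extents on each level. In each band, scan from the left and draw a vertical line whenever $K^2$ further extents have begun. Discard all nodes whose extent crosses a line.

This discards at most $C_kn/K$ nodes. It leaves at most $2+C_kn/K$ \emph{pieces}, each with at most $2K^2$ nodes. A piece contains the children of its gates, and different pieces have disjoint inputs. Each piece inherits the conditions of the event that involve only its own nodes. We will show that, with the stated probability over $\G$,
\begin{equation}\label{eq:piece}
\PP(\text{event of }\mathcal C\mid\G)\le e\,p(\mathcal C)\qquad\text{for every possible piece }\mathcal C.
\end{equation}
The total loss is then at most $v^{n/K}e^{2+C_kn/K}$, which is at most $C_ke^{\eps n}$ for large $v$.

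\textbf{Repeated tuples require coincidences.} Take a disjoint union of copies of a piece, all on the same levels, and a labelling that satisfies the event in each copy. Labels and tuples on different levels count as different. The \emph{source} of an input is the input itself, and the source of an open gate is the tuple it reads. Define
\begin{align*}
J&=\#\{\text{distinct sources}\}-\#\{\text{distinct labels}\},\\
\Delta&=\#\{\text{essential gates}\}-\#\{\text{distinct tuples they read}\}.
\end{align*}
We claim that
\begin{equation}\label{eq:repeat}
\Delta\le C_kJ .
\end{equation}
Let $A$ and $A'$ be the nodes of the union that come from $T$ and from $T'$. Each is a plane forest.

\emph{Step 1: one forest.} Call a node of $A$ \emph{late} if a node of $A$ to its left has the same label. At most $J$ late nodes have a source not seen to their left in $A$. Every other late node repeats a tuple, so all its children are late. Hence $\#\text{late}\le J+\frac12\#\text{late}$, and there are at most $2J$ late nodes. The same holds in $A'$.

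Call a label \emph{crowded} if it occurs twice in $A$ or twice in $A'$. There are at most $4J$ crowded labels, and at most $12J$ nodes of $A\cup A'$ carry them.

\emph{Step 2: two forests.} A \emph{tie} is a pair of distinct nodes $u\in A$, $u'\in A'$ with the same uncrowded label. Call it \emph{terminal} if the two sources differ, or if a child of $u$ has a crowded label. There are at most $13J$ terminal ties.

In any other tie, corresponding children either coincide or form a tie, and at least one pair forms a tie. So the ties form a forest with at most $13J$ leaves, and hence at most $13J$ branching vertices. The remaining ties are twins with equal labels. Therefore, on the levels $\ell_j$ with $j\ge1$, all but $26J$ ties are ghost pairs.

\emph{Step 3: inside a slab.} Call two nodes of a slab \emph{equivalent} if they become the same tree when the ghost pairs on its bottom level are identified. A class has at most two nodes, and they have the same label. Essential gates are pairwise inequivalent.

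On level $\ell$ of the slab, let $e_\ell$ be the number of classes of labelled nodes minus the number of labels. Let $o_\ell$ be the number of classes of gates minus the number of tuples. By Steps 1 and 2, the values of $e_\ell$ on the bottom levels of all slabs sum to at most $38J$.

Inequivalent gates that read the same tuple have inequivalent children with equal labels. At most $2e_{\ell+1}$ classes on level $\ell+1$ share their label with another class. So $o_\ell\le4De_{\ell+1}$. Also $e_\ell\le o_\ell+J_\ell$, where $J_\ell$ is the part of $J$ on level $\ell$. Iterating through the $k$ levels of each slab gives $\Delta\le\sum o_\ell\le C_kJ$. This proves \eqref{eq:repeat}.

\textbf{High moments.} Take $K^3$ copies of a piece $\mathcal C$, with at most $\nu=2K^5$ nodes in total. Reveal the input labels and the table entries as they are needed, from the bottom up. A new $s$-tuple has a prescribed label with conditional probability at most $fv^{s-1}/(v^s-\nu)$. It is ungrammatical with conditional probability at most $(1-f)v^s/(v^s-\nu)$. The quantity $J$ counts the new sources that receive a label already seen.

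Let $\Lambda=\min(f,1-f)^{-C_k}$, with $C_k$ from \eqref{eq:repeat}. For each distinct tuple, let $p$ be $f$ or $1-f$ according to the state required by the first gate that reads it. Conditioning step by step gives
\[
\E\Big[\one_{\text{event}}\ \Lambda^J\prod_{\text{distinct tuples}}p^{-1}\Big]
\le\Big(\frac{1+\Lambda\nu/v}{1-\nu/v^2}\Big)^{\nu}\le2
\]
for large $v$, because $\nu^2/v\to0$. By \eqref{eq:repeat}, on the event the integrand is at least $p(\mathcal C)^{-K^3}$. The copies are independent given $\G$, so
\[
\E_\G\big[\PP(\text{event of }\mathcal C\mid\G)^{K^3}\big]\le2\,p(\mathcal C)^{K^3}.
\]
By Markov's inequality, \eqref{eq:piece} fails for a given piece with probability at most $2e^{-K^3}$. Counting levels, wirings and markings, there are at most $(L+k)\exp(O(K^2\ln K))$ possible pieces. Since $K^3\sim v^{3/11}$ and $3/11>1/4$, a union bound completes the proof.
\end{proof}

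\subsection{Proof of Proposition~\ref{prop:decay}}

Fix a grammar satisfying Lemma~\ref{lem:count}. Let $S_{n,\Sigma}$ be the part of $S_n$ with skeleton $\Sigma$, so that $S_n^\alpha\le\sum_\Sigma S_{n,\Sigma}^\alpha$. Condition on $\G$ and $T$, and apply Jensen's inequality given the pattern:
\[
\E S_{n,\Sigma}^\alpha\le\sum_\omega\PP(\omega)^{1-\alpha}\,\E[S_{n,\Sigma}\one_\omega]^\alpha .
\]
Up to a factor $C_k$, the ratio $r(T')$ equals $\prod_jw(F_j')/w(F_j)$. Lemmas~\ref{lem:count} and \ref{lem:gain} therefore give
\begin{equation}\label{eq:final}
\E S_{n,\Sigma}^\alpha\le C_ke^{(\eps-\alpha\gamma/6)n}\prod_j\E_Q\,\hat S_{\beta_{j+1}}^{\,\alpha},
\end{equation}
where the $j$-th factor refers to the slab $F_j$.

Since $\sum_jn_j\le n/k$, we may insert the factor $e^{3\eps n}\prod_je^{-3\eps kn_{j+1}}\ge1$. We then sum over skeletons and average over $T$, starting from the deepest slab. Given everything down to level $\ell_j$, the trees of $F_j$ are independent Galton--Watson trees.

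Let $V_j$ be the resulting sum of the factors of index at least $j$, with $V_j=1$ if $n_j=0$. We claim that $V_j\le e^{\eps kn_j}$. If this holds for $j+1$, then \eqref{eq:ghost} and Proposition~\ref{prop:slab} give
\[
V_j\le\E\sum_\beta\hat S_\beta^{\,\alpha}\,4^{|\beta|}e^{-2\eps k|\beta|}
\le\E\sum_\beta\hat S_\beta^{\,\alpha}e^{-\eps k|\beta|}\le e^{\eps kn_j}.
\]
The part of the skeleton down to level $\ell_0$ has at most $C_k$ possibilities, and $V_0\le C_k$. Summing \eqref{eq:final} thus yields
\[
\E[S_n^\alpha\mid\G]\le C_ke^{(4\eps-\alpha\gamma/6)n}\le C_ke^{-\eps n}.\qquad\qed
\]

\end{document}
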